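# Approaching the Minimax Bias for Multivariate Scatter by Projections of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure the bias of a scatter estimator by its condition number relative to the true matrix. Two models are considered: normal data with unknown mean, and elliptical data with known center and arbitrary radial distribution. Fix a contamination level $\varepsilon<1/2$ and a tolerance $\delta>0$. We show that an equivariant estimator, tuned to $\varepsilon$ and based only on projections of dimension $k=k(\varepsilon,\delta)$, has maximum bias within $\delta$ of the minimax bias over all estimators, in every dimension $p$. It reaches this accuracy with $O(p)$ observations. In the normal model the same accuracy is reached with polynomially many observations in polynomial time. The constants depend on $\varepsilon$ and $\delta$ and are not explicit. The minimax bias equals $\tan^2\{\pi/(4(1-\varepsilon))\}$ in the elliptical model when $p=2$, and in both models for all $p\ge2$ when $\varepsilon\ge 9/19$. In the other cases we only place it between this number and its square.

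*AMS subject classification:* 62H12, 62F35.

*Key words and phrases:* minimax bias, projection estimator, condition number, gross error model, polynomial time.

## 1. INTRODUCTION

Principal components, correlations and regression coefficients depend on a scatter matrix only through its shape. If a fraction $\varepsilon$ of the data is arbitrary, the shape cannot be recovered exactly, even from an infinite sample. One would like to know the smallest error that can be guaranteed, and to have an estimator that guarantees it. For univariate location, Huber [14] showed that the median does so.

For scatter, Maronna, Stahel and Yohai [17] proposed fitting a quadratic form to robust scales of all univariate projections. The bias of their estimator is bounded independently of the dimension $p$. Its computation is difficult, and they approximated it by subsampling. Adrover [1] proved that, for known center, Tyler's estimator [21] has the least maximum bias among M-estimators; its breakdown point, however, is $1/p$. Adrover and Ruiz [2] found the maximum bias of the deepest scatter matrix, which breaks down at $1/3$.

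Comparisons with *all* estimators have been less precise. Two-point arguments give lower bounds (He and Simpson [13]), and minimum distance methods come within a factor two of such bounds (Donoho and Liu [11]). For the condition number, a factor two in the logarithm means squaring the bias. Chen, Gao and Ren [6] obtained the optimal rate $\sqrt{p/n}+\varepsilon$ up to a constant. Efficient algorithms give optimal or nearly optimal orders of magnitude for small $\varepsilon$ [9, 18].

We show that the projection principle need not lose any constant factor, once lines are replaced by subspaces of bounded dimension. For every $\varepsilon<1/2$, such an estimator comes arbitrarily close to the minimax bias, uniformly in $p$, and needs a sample size only proportional to $p$. This holds for normal data with unknown mean and for centered elliptical data. For normal data the minimax bias can also be approached in polynomial time. The proofs do not require the value of the minimax bias. We determine that value for centered data in the plane, and in all dimensions for $\varepsilon\ge9/19$. We have not determined it in general.

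Section 2 defines the estimators. Section 3 treats their bias, for distributions and for samples, and Section 4 gives the algorithm. Proofs are collected in the Appendix.

## 2. DEFINITIONS AND GENERAL RESULTS

Throughout, $p\ge2$, $0<\varepsilon<1/2$, and
$$W=\frac1{1-\varepsilon},\qquad \kappa=\tan^2\frac{\pi W}{4}.$$
For positive definite $V$ and $\Sigma$, let $\gamma(V,\Sigma)$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}V$. This is the bias measure of [17]. Its logarithm is a metric on matrices taken up to scalar factors. The two models are:

**(N)** $X\sim N_p(\mu,\Sigma)$, with $\theta=(\mu,\Sigma)$ unknown.

**(E)** $X=\Sigma^{1/2}Z$, where $Z$ is any spherical vector with $P(Z=0)=0$. Here $\theta=(0,\Sigma)$.

Statements apply to both models unless one is named. The *minimax bias* is
$$B_p=\inf_{V}\ \sup_{F,H}\ \gamma\big(V((1-\varepsilon)F+\varepsilon H),\Sigma\big).$$
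Here $F$ is a model distribution with scatter $\Sigma$, $H$ is arbitrary, and $V$ ranges over all functionals, equivariant or not. We write $B_p^N$ and $B_p^E$ when the model matters.

In both models, $P_\theta$ and $f_\theta$ denote the *normal* law and density with parameter $\theta$. Call a Borel set *admissible* if it is arbitrary in model (N), or a cone in model (E). Every model distribution with parameter $\theta$ agrees with $P_\theta$ on admissible sets. Put
$$w(\theta_1,\dots,\theta_m)=\sup\sum_{i=1}^m P_{\theta_i}(A_i),$$
where the supremum is over partitions of $\mathbb R^p$ into admissible sets. In model (N) this is the Shtarkov sum $\int\max_i f_{\theta_i}$ [20].

The *radius* of a set $S$ of parameters is
$$r(S)=\inf_V\sup_{(\mu,\Sigma)\in S}\gamma(V,\Sigma),$$
and a minimizing $V$ is a *center*. For $L$ of full row rank, write $L\theta=(L\mu,L\Sigma L^T)$.

LEMMA 2.1. *We have $w(\theta_1,\theta_2)\ge\frac4\pi\arctan\big(\gamma(\Sigma_1,\Sigma_2)^{1/4}\big)$.*

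The next lemma is the many-point version of the argument in [11, 13].

LEMMA 2.2. *We have $B_p=\sup\{r(S): S\text{ finite},\ w(S)\le W\}$. This number is nondecreasing in $p$, and*
$$\kappa\le B_p^E\le B_p^N\le\kappa^2 .$$
*The value $B_p^E$ does not change if $Z$ is known to have a given radially nonincreasing density.*

A radius may depend on as many as $p(p+1)/2$ parameters and on all $p$ directions. The following estimator examines only $k$ directions at a time.

Let $\mathcal C_k$ consist of the sets defined by at most $k$ simultaneous inequalities $q_j(Lx)>0$ or $q_j(Lx)\ge0$. Here $L$ is a $k\times p$ matrix and the $q_j$ are polynomials of degree at most two. In model (E) they must be quadratic forms.

DEFINITION 2.1. For a distribution $G$ and $\eta\ge0$, let
$$S_{k,\eta}(G)=\{\theta:\ (1-\varepsilon)P_\theta(A)\le G(A)+\eta\ \text{ for all }A\in\mathcal C_k\}.$$
The *projection estimator of order $k$* is the set $V_{k,\eta}(G)$ of centers of $S_{k,\eta}(G)$. If the latter is empty, every positive definite matrix counts as a center. For a sample, $G$ is the empirical distribution $G_n$.

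As in [17], the estimate may be a set, and our bounds hold for all its elements. Comparing probabilities on likelihood ratio sets is a familiar device in density estimation [7]. Quadratic cones are used for shape in [19].

LEMMA 2.3. *If $m\le k$, $\theta_1,\dots,\theta_m\in S_{k,\eta}(G)$, and $L$ has full row rank and at most $k$ rows, then*
$$w(L\theta_1,\dots,L\theta_m)\le W(1+m\eta).\tag{1}$$
*If $k\ge2$ and $\eta<1/2-\varepsilon$, the estimator exists and is Fisher-consistent for shape. It is equivariant under nonsingular linear maps, and in model (N) it is translation invariant.*

## 3. RESISTANCE AND ASYMPTOTIC BIAS

THEOREM 3.1. *For every $\varepsilon<1/2$ and $\delta>0$ there is an integer $k$ with the following property. For every $p\ge2$, every $0\le\eta\le k^{-2}$, and every $\varepsilon$-contamination $G$ of a model distribution with scatter $\Sigma$,*
$$\gamma(V,\Sigma)\le B_p+\delta\qquad\text{for all }V\in V_{k,\eta}(G).$$

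Because $k$ does not depend on $p$, the bound carries over to samples of linear size.

THEOREM 3.2. *Let $k$ be the integer constructed for Theorem 3.1, and let $\eta=k^{-2}$. There is a constant $c=c(\varepsilon,\delta)$ such that the following hold for all $p\ge2$.*

(a) *For $n\ge cp$ independent observations from any $\varepsilon$-contaminated model distribution, with probability at least $1-e^{-n/c}$ every $V\in V_{k,\eta}(G_n)$ satisfies $\gamma(V,\Sigma)\le B_p+\delta$.*

(b) *For any $n$ and any estimator $\hat V$, there is an $\varepsilon$-contaminated model distribution under which $\gamma(\hat V,\Sigma)\ge B_p-\delta$ with probability at least $1/c$.*

In two situations we can evaluate $B_p$ and remove $\delta$.

THEOREM 3.3. (a) *In model (E) with $p=2$, we have $B_2=\kappa$ for all $\varepsilon<1/2$, and $V_{3,0}$ is minimax.*

(b) *In both models, if $9/19\le\varepsilon<1/2$, then $B_p=\kappa$ for every $p\ge2$, and $V_{6,0}$ is minimax.*

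Table I compares these quantities with the values reported in [17]. The last two rows concern point mass contamination only, whereas the first two cover every $H$.

TABLE I. Maximum condition numbers

| $\varepsilon$ | 0.05 | 0.10 | 0.20 | 0.25 |
|---|---|---|---|---|
| $\kappa=B_2^E$, lower bound for all $B_p$ | 1.18 | 1.42 | 2.24 | 3.00 |
| $\kappa^2$, upper bound for all $B_p$ | 1.39 | 2.02 | 5.02 | 9.00 |
| Projection estimator of [17], all $p$ | 1.5 | 2.3 | 5.5 | 9.1 |
| Tyler's estimator, $p=2$ | 1.2 | 1.6 | 2.8 | 4.0 |

*Conjecture.* $B_p=\kappa$ in both models, for all $p\ge2$ and $\varepsilon<1/2$.

None of our theorems depends on this conjecture.

## 4. COMPUTATION

Definition 2.1 involves all subspaces of dimension $k$. For normal data that search can be avoided, at the price of a larger sample.

THEOREM 4.1. *Consider model (N). For every $\varepsilon<1/2$ and $\delta>0$ there are a constant $c$ and a randomized algorithm with the following property. Given $n\ge p^c$ independent observations from $(1-\varepsilon)N_p(\mu,\Sigma)+\varepsilon H$, it performs at most $n^c$ operations and returns $\hat V$ such that*
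$$P\{\gamma(\hat V,\Sigma)\le B_p+\delta\}\ge0.9 .$$

Operations are counted in real arithmetic, with the usual routines of linear algebra, and rounding errors are ignored. The starting point is the following theorem of Ivkov and Kothari [15], in the case of inlier fraction one half.

**(IK)** *There are absolute constants $c_0,c_1>0$ and a polynomial time algorithm with this property. Suppose half of $n\ge p^{c_1}$ points are a sample from $N_p(\mu,\Sigma)$ and the rest are arbitrary. With probability at least $0.99$, the algorithm returns a list of bounded length containing a normal law within total variation distance $1-c_0$ of $N_p(\mu,\Sigma)$.*

Our algorithm uses constants $T=2^s$, $t_j$, $M_j$, $\beta_j$ and $0=d_0<\dots<d_T$, which depend only on $\varepsilon$ and $\delta$. For $p\ge d_T+4$ it runs as follows; smaller $p$ is treated in the Appendix. Write $E_0$ for expectation under $N_p(0,I)$.

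1. Apply (IK) to half of the data and choose a list element by majority comparisons. Transform the data so that this element becomes $(0,I)$. From now on use the other half. Put $U_0=\{0\}$.

2. For $j=0,\dots,T-1$:

   (a) Starting from the empirical measure, downweight observations until the resulting measure $\nu$ satisfies $\int q^2d\nu\le M_jE_0q^2$ for all polynomials $q$ of degree at most $t_j$.

   (b) Find the polynomial $g$ of degree at most $t_j$ with $\int q\,d\nu=E_0(gq)$ for all such $q$.

   (c) Choose a subspace $U_{j+1}$ of dimension $d_{j+1}$ containing $U_j$ and the eigenvectors of $E_0(\nabla g\nabla g^T)$ with eigenvalue above $\beta_j^2$.

   (d) Let $\bar\nu$ be the marginal of $\nu$ on $U_j$, multiplied by $N_4(0,I)$. Find a center $V'\oplus aI_4$ of the normal parameters consistent with $\bar\nu$, in the sense specified in the Appendix. Let $V_j$ equal $V'$ on $U_j$ and $aI$ on $U_j^\perp$.

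3. Combine $V_0,\dots,V_{T-1}$ by $s$ rounds of pairwise geometric means, and transform back.

Step 2(a) is the filter of Diakonikolas *et al.* [8]. Filtering is combined with a low-dimensional search in [9], and the gradient matrix in 2(c) is used to find relevant directions in [10]. Nested subspaces with a negligible intermediate layer, used here and for Theorem 3.1, follow the idea of the strong regularity lemma [3].

*Remark 4.1.* The constants are obtained by compactness. Theorem 4.1 shows that polynomial time is compatible with nearly minimax bias; it does not provide a practical procedure.

## APPENDIX: PROOFS

*Notation and preliminaries.* Matrix inequalities refer to the Loewner order, $\|\cdot\|_F$ is the Frobenius norm, and $\|u\|_\Sigma^2=u^T\Sigma u$. We use four facts.

**(A1)** The set $\{V:\gamma(V,\Sigma)\le r\}$ is a convex cone, and its section by $\operatorname{tr}V=1$ is compact. Hence every nonempty set of finite radius has a center. By Helly's theorem, $r(S)$ is the supremum of the radii of the subsets of $S$ with at most $p(p+1)/2$ elements.

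**(A2)** The matrix geometric mean $\#$ is monotone in both arguments, and $(a\Sigma)\#(b\Sigma)=\sqrt{ab}\,\Sigma$ [5, Chap. 4]. Therefore
$$\gamma(V_1\#V_2,\Sigma)^2\le\gamma(V_1,\Sigma)\,\gamma(V_2,\Sigma).$$

**(A3)** For fixed $m$, the function $w$ is continuous, and applying $L$ does not increase it. In model (N) an optimal partition assigns each point to the largest density. In model (E), $w$ ignores the scale of each matrix, and $w\le\int\max f_{\theta_i}$. Equality holds when the determinants are equal, because the largest-density cells are then cones. In either model, breaking ties by index gives optimal cells defined by $m-1$ quadratic inequalities of the kind allowed in $\mathcal C_k$.

**(A4)** Suppose $\theta'=(0,I)$ and $\Sigma=\operatorname{diag}(\lambda_i)$. Then
$$\int\min(f_\theta,f_{\theta'})\le\int\sqrt{f_\theta f_{\theta'}}=\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\exp\Big(-\frac{\mu_i^2}{4(1+\lambda_i)}\Big).$$
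A positive lower bound on this *affinity* therefore gives, with $C$ independent of $p$,
$$\|\mu\|\le C,\qquad C^{-1}I\le\Sigma\le CI,\qquad\|\Sigma-I\|_F\le C.\tag{2}$$

### Proof of Lemma 2.1

Put $\gamma=\gamma(\Sigma_1,\Sigma_2)$ and project on two extreme generalized eigenvectors. After rescaling the coordinates, the two matrices are proportional to $\operatorname{diag}(\sqrt\gamma,1)$ and $\operatorname{diag}(1,\sqrt\gamma)$.

In model (N), $2-w$ is the integral over $t$ of the area of $\{f_1>t\}\cap\{f_2>t\}$. By Anderson's inequality [4], this area is largest when the means coincide. So we may take both means to be zero. The cones $\{|x_1|>|x_2|\}$ and $\{|x_1|\le|x_2|\}$ then have probability $\frac2\pi\arctan\gamma^{1/4}$ under the first and second law, respectively. ∎

### Proof of Lemma 2.2

Given $G$, consider all parameters of model distributions $F$ with $(1-\varepsilon)F\le G$. Summing over a partition shows that each finite subset has $w\le W$. By (A1), taking a center gives an estimator whose bias is at most the stated supremum.

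Conversely, let $w(S)\le W$. In model (E), scale the matrices to determinant one and fix any radially nonincreasing density for $Z$. In both models the corresponding densities $h_i$ satisfy $\int\max h_i=w(S)$, by (A3). Thus $(1-\varepsilon)\max h_i$ can be completed to a probability distribution $G$, which is an $\varepsilon$-contamination of every $h_i$. Any value $V(G)$ has bias at least $r(S)$ for one of them. This proves the formula and the last assertion.

The same scaling shows that $B_p^E\le B_p^N$. Appending an independent standard normal coordinate preserves $\int\max f_{\theta_i}$ and does not decrease the radius, so $B_p\le B_{p+1}$.

The pair $\operatorname{diag}(\kappa,1)$, $\operatorname{diag}(1,\kappa)$ has $w=W$ and radius at least $\kappa$. Finally, if $w(S)\le W$, Lemma 2.1 gives $\gamma\le\kappa^2$ for any two members of $S$, so $r(S)\le\kappa^2$. ∎

### Proof of Lemma 2.3

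The preimages under $L$ of the optimal cells in (A3) belong to $\mathcal C_k$ and partition $\mathbb R^p$. Summing the defining inequalities gives (1).

If $\eta<1/2-\varepsilon$, then $W(1+2\eta)<2$. Lemma 2.1, applied to bivariate projections, shows that the radius is finite. Equivariance follows from the invariance of $\mathcal C_k$.

At a spherical model distribution, $S_{k,\eta}$ is nonempty and orthogonally invariant. For orthogonal $Q$ we have $\sup_Q\gamma(V,Q\Sigma Q^T)=\gamma(V,I)\gamma(\Sigma,I)$. Hence the centers are exactly the multiples of $I$. ∎

### Proof of Theorem 3.1

Call $S$ *$k$-compatible* if $w(L\theta_1,\dots,L\theta_m)\le W(1+1/k)$ whenever $m\le k$, $\theta_i\in S$, and $L$ has full row rank and at most $k$ rows. We prove:

$(*)$ *For all sufficiently large $k$, every nonempty $k$-compatible set, in any dimension $p$, has radius at most $B_p+\delta$.*

This suffices, since $S_{k,\eta}(G)$ is $k$-compatible by (1) and contains the true parameter.

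Suppose $(*)$ fails. By (A1), along a sequence $k\to\infty$ there are $k$-compatible sets $S_k$ in dimensions $p_k$, with at most $p_k(p_k+1)/2$ elements, such that $r(S_k)>B_{p_k}+\delta$. We pass to subsequences freely. The aim is to build a set of *fixed* dimension that contradicts Lemma 2.2.

*Step 1: Normalization.* By equivariance assume $(0,I)\in S_k$. In model (E), scale each matrix so that its $\lceil p_k/2\rceil$th largest eigenvalue is one. For large $k$, all members satisfy
$$\|\mu\|\le C,\qquad C^{-1}I\le\Sigma\le CI,\tag{3}$$
with $C=C(\varepsilon)\ge1$. In model (N) this follows from (A4) for univariate projections, and in model (E) from Lemma 2.1 for bivariate ones.

If $p_k$ is bounded, take $p_k=p$. Then $S_k$ converges to a finite set with $w\le W$ and radius at least $B_p+\delta$, contradicting Lemma 2.2. So assume $p_k\to\infty$. Put $B=\lim_pB_p$ and $\rho=B+\delta/2$. Eventually $r(S_k)>\rho$.

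For each $b\in(0,1)$ there is $N_b$ such that, for large $k$,
$$\text{every }\Sigma\text{ in }S_k\text{ has at most }N_b\text{ eigenvalues outside }[1-b,1+b].\tag{4}$$
Indeed, suppose $N$ eigenvalues exceed $1+b$. In model (N), consider the mean square of the corresponding coordinates. In model (E), divide it by the mean square of $N$ coordinates with eigenvalues at most one. By Chebyshev's inequality, comparing this statistic with $1+b/2$ distinguishes $\theta$ from $(0,I)$, with error probabilities tending to zero as $N\to\infty$. For a large fixed $N$ this contradicts compatibility, since $W<2$. Eigenvalues below $1-b$ are handled in the same way.

*Step 2: A certificate for the radius.* Consider the triples $(\theta,u,v)$ with
$$\theta\in S_k,\qquad\|u\|^2+\|v\|^2=2,\qquad\|u\|_\Sigma^2\ge\rho\|v\|_\Sigma^2 .$$
The matrices $uu^T-vv^T$ form a compact set, and we claim that its convex hull contains zero. Otherwise some symmetric $V$ satisfies $u^TVu>v^TVv$ for all these triples. Taking $v=0$ shows that $V$ is positive definite. Any two nonzero vectors can be rescaled so that $\|u\|_\Sigma^2=\rho\|v\|_\Sigma^2$. It follows that $\gamma(V,\Sigma)\le\rho$ throughout $S_k$, a contradiction.

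Hence there is a random triple with
$$E\,uu^T=E\,vv^T=:\Lambda_k,\qquad\operatorname{tr}\Lambda_k=1.$$
Rotate so that $\Lambda_k$ is diagonal with decreasing entries, and assume that each entry converges. Fix $\tau\in(0,1)$. Choose $d\ge1$ so that the limiting entries beyond the $d$th sum to less than $\tau$. Then choose $D_k\le p_k$ tending to infinity so slowly that entries $d+1,\dots,D_k$ of $\Lambda_k$ sum to at most $\tau$.

Split each vector as $u=u^{(1)}+u^{(2)}+u^{(3)}$, using coordinates $1,\dots,d$, then $d+1,\dots,D_k$, then the rest. We have
$$E\|u^{(2)}\|^2\le\tau,\qquad E\,u^{(3)}u^{(3)T}\le I/D_k,\tag{5}$$
and likewise for $v$.

Let $J$ be the matrix with columns $u^{(3)},v^{(3)}$, and let $\Gamma=J^TJ$. The *type* $\omega$ of the triple consists of $u^{(1)}$, $v^{(1)}$, $\Gamma$, and the mean and covariance of $(X^{(1)},J^TX)$ under $P_\theta$. Types lie in a fixed compact set, so we may assume that their laws converge to a law $\pi$.

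By (3), the covariance recorded in a type lies between $C^{-1}(I_d\oplus\Gamma)$ and $C(I_d\oplus\Gamma)$. The outer product of its mean is at most $C^2(I_d\oplus\Gamma)$. Therefore each $\omega\in\operatorname{supp}\pi$ determines a normal law $\theta_\omega$ for $(x,z)\in\mathbb R^d\times\mathbb R^2$ with these properties:

- $(x,\Gamma^{1/2}z)$ has the recorded mean and covariance;
- the component of $z$ in $\ker\Gamma$ is standard normal and independent of the rest.

Its covariance lies between $C^{-1}I$ and $CI$. Let $f_\omega$ be its density, and let $\varphi$ be the standard bivariate normal density.

*Step 3: Independent copies.* We claim that for any $\omega_1,\dots,\omega_m\in\operatorname{supp}\pi$, with repetitions allowed,
$$\int\max_{j}\Big\{f_{\omega_j}(x,z_j)\prod_{l\ne j}\varphi(z_l)\Big\}\,dx\,dz_1\cdots dz_m\le W.\tag{6}$$

Draw $m$ independent triples and a fixed number of independent uniform unit vectors $\zeta_1,\zeta_2,\dots$ in $\mathbb R^{p_k}$. Let $y$ be a column of some $J_l$, or one of the $\zeta_i$. If $y$ does not come from the $j$th triple, (3)–(5) give
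$$E\|(\Sigma_j-I)y\|^2\le b^2+\frac{N_bC^2}{D_k},\qquad E(\mu_j^Ty)^2\le\frac{C^2}{D_k}.$$
If $y,y'$ come from different draws, then $E(y^Ty')^2\le1/D_k$. Also $E\|\zeta_i^{(1)}\|^2=d/p_k$. Since $b$ is arbitrary, all the quantities inside these expectations tend to zero in probability.

The types fall in prescribed neighborhoods of $\omega_1,\dots,\omega_m$ with probability bounded away from zero. We can therefore choose outcomes along which the types converge to these values and all the above quantities tend to zero. Consider the projection
$$(X^{(1)},J_1^TX,\dots,J_m^TX,\zeta_1^TX,\zeta_2^TX,\dots).$$
Under $P_{\theta_j}$ its law converges to a normal law in which $(X^{(1)},J_j^TX)$ has the moments recorded in $\omega_j$. The other blocks are independent of this pair and of each other, with laws $N(0,\Gamma_l)$ and $N(0,1)$.

Standardize block $l$ on the range of the limiting $\Gamma_l$, and supply any missing coordinates from the $\zeta_i^TX$. This gives a projection of fixed dimension whose $m$ limiting densities are those in (6). In model (N), compatibility and continuity prove (6).

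In model (E), retain $N$ further coordinates $\zeta_i^TX$. The limiting family again has $w\le W$. Divide $(x,z_1,\dots,z_m)$ by the root mean square of these extra coordinates. Events determined by the resulting vector are cones. As $N\to\infty$, its laws converge in total variation to those in (6). Thus (6) holds here too.

*Step 4: Reduction to dimension $d+2$.* Fix finitely many types, and repeat each of them $N$ times in (6). The left side equals
$$\int E\max_j\frac{f_{\omega_j}(x,Z_j)}{\varphi(Z_j)}\,dx,$$
where the $Z_j$ are independent standard normal vectors. Letting $N\to\infty$, monotone convergence gives
$$\int h(x)\,dx\le W,\qquad h(x)=\max_\omega\sup_z\frac{f_\omega(x,z)}{\varphi(z)},$$
with the maximum taken over the fixed types. The function $h(x)\varphi(z)$ dominates each of these $f_\omega$, and also its image under any orthogonal transformation of $z$. Hence every finite subset of
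$$S'=\{(I_d\oplus Q)\theta_\omega:\ \omega\in\operatorname{supp}\pi,\ Q\in O(2)\}$$
has $w\le W$. By Lemma 2.2 and (A1), $r(S')\le B_{d+2}\le B$. Let $V$ be a center of $S'$, scaled to have smallest eigenvalue one.

*Step 5: The certificate survives.* Draw $\omega\sim\pi$ and an independent uniform $Q\in O(2)$. Let $\Theta$ be the covariance of $(I_d\oplus Q)\theta_\omega$, and put
$$\tilde u=(u^{(1)},Q\Gamma^{1/2}e_1),\qquad\tilde v=(v^{(1)},Q\Gamma^{1/2}e_2).$$
Then
$$E\tilde u\tilde u^T=E\,u^{(1)}u^{(1)T}\oplus\tfrac12(E\Gamma_{11})I_2=E\tilde v\tilde v^T,$$
and the trace of this matrix is at least $1-\tau$.

The number $e=(\sqrt\rho\,\|\tilde v\|_\Theta-\|\tilde u\|_\Theta)_+$ is a continuous function of the type. For an actual triple, the two norms are $\|v-v^{(2)}\|_\Sigma$ and $\|u-u^{(2)}\|_\Sigma$. Hence $e\le\sqrt{C\rho}\,(\|u^{(2)}\|+\|v^{(2)}\|)$. By (5), $(Ee^2)^{1/2}\le2\sqrt{C\rho\tau}$ under $\pi$.

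For each $\Theta$ there is $a>0$ with $a^2V\le\Theta\le a^2BV$. Since $\Theta\ge C^{-1}I$, we have $a^2\ge1/(CB)$. Therefore
$$\sqrt\rho\,\|\tilde v\|_V\le\sqrt B\,\|\tilde u\|_V+\sqrt{CB}\,e .$$
Take $L^2$ norms and use $E\|\tilde u\|_V^2=E\|\tilde v\|_V^2\ge1-\tau$. This yields
$$(\sqrt\rho-\sqrt B)\sqrt{1-\tau}\le2C\sqrt{B\rho\tau},$$
which is false for small $\tau$. This proves $(*)$. ∎

### Proof of Theorem 3.2

A set in $\mathcal C_k$ is specified by $kp+O(k^3)$ real parameters. Membership is decided by at most $k$ polynomial inequalities of bounded degree. For such classes the VC dimension is at most a constant, depending on $k$, times the number of parameters [12].

The VC and bounded differences inequalities [7] now give $\sup_{A\in\mathcal C_k}|G_n(A)-G(A)|\le\eta$ with probability at least $1-e^{-n/c}$, when $n\ge cp$. On this event the true parameter belongs to $S_{k,\eta}(G_n)$. That set is $k$-compatible by (1), so $(*)$ proves (a).

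For (b), choose $p_0$ with $B_{p_0}>\lim_pB_p-\delta/2$. Apply Lemma 2.2 and (A1) in dimension $\min(p,p_0)$, and append coordinates as in the proof of that lemma. This gives at most $p_0(p_0+1)/2$ parameters with radius above $B_p-\delta$ and a common contamination $G$. For each sample from $G$, the estimate has bias at least $B_p-\delta$ for one of these parameters. One of the corresponding events has probability at least $2/(p_0(p_0+1))$. ∎

### Proof of Theorem 3.3

The lower bounds are in Lemma 2.2. By (A1), it remains to bound the radius of finite subsets $S$ of $S_{k,0}(G)$.

(a) The argument is analogous to Linhart's comparison of mean width and circumradius [16]. We may assume $|S|\le3$, so $w(S)\le W$ by (1). Let $I$ be a center, and suppose $r=r(S)>1$.

Consider the major axes of the members with $\gamma(I,\Sigma)=r$. They divide the circle of lines, of length $\pi$, into gaps $g_l$. No gap exceeds $\pi/2$. Otherwise all these axes make angles $\alpha$ with $|\alpha|<\pi/4$ with one line, say the first coordinate axis. The derivative of $\log\gamma(\operatorname{diag}(1+t,1-t),\Sigma)$ at $t=0$ is then $-2\cos2\alpha<0$ for each of these members, so $I$ is not a center.

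For such a member, the line through $X$ makes a signed angle in $[0,t]$ with the major axis with probability
$$A(t)=\pi^{-1}\arctan(\sqrt r\tan t).$$
This function is concave on $[0,\pi/4]$. Assigning each line to the nearest axis gives
$$W\ge\sum_l2A(g_l/2)\ge\sum_l\frac{4g_l}{\pi}A(\pi/4)=\frac4\pi\arctan\sqrt r .$$
Hence $r\le\kappa$.

(b) Write $\gamma_{ij}=\gamma(\Sigma_i,\Sigma_j)$. Choose $\theta_1,\theta_2\in S$ with $\gamma_{12}$ maximal, and let $\theta_3\in S$. By (A2), it suffices to show $\gamma_{13}\gamma_{23}\le\kappa^2$. By symmetry assume $\gamma_{13}\ge\gamma_{23}$.

Project on the span of two extreme generalized eigenvectors for each pair. The dimension is at most six, and the $\gamma_{ij}$ are unchanged. In model (E), then scale to determinant one. By (1) and (A3), we obtain normal densities with
$$\int\max(f_1,f_2,f_3)\le2-c,\qquad c:=2-W\le0.1 .$$

Put $o(t)=\frac4\pi\arctan(1/t)$, so that $o(\sqrt\kappa)=c$. Let $y=\gamma_{13}^{1/4}$, $z=\gamma_{23}^{1/4}$ and $x=o(y)/c$. Write $O_{ij}$ and $O_{123}$ for the integrals of the corresponding minima of densities. Lemma 2.1 gives
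$$O_{12},O_{13}\le cx,\qquad O_{23}\le o(z),\qquad x\ge1 .$$
Suppose $yz>\sqrt\kappa$. Concavity of $\arctan$ gives $o(y)\le z\,o(yz)<zc$. Hence $x<z\le y$, and in particular $cx\le o(x)$. By inclusion–exclusion,
$$o(x)>O_{23}-O_{123}\ge1-c(2x-1).\tag{7}$$

This forces $x<1.3$, as follows. On $[1.3,3.5]$ the concave function $1-o(x)$ exceeds $0.1(2x-1)$, because its endpoint values exceed $0.165$ and $0.645$. For $x\ge3.5$,
$$o(x)+c(2x-1)\le o(x)\Big(3-\frac1x\Big)\le\frac{4(3x-1)}{\pi x^2}<1 .$$
Both cases contradict (7).

Let $A=\{f_1\le\min(f_2,f_3)\}$. By (7),
$$\int_A\min(f_2,f_3)\ge O_{23}-O_{123}\ge0.84 .$$
Integrating the pointwise inequality
$$2\max(f_1,f_2,f_3)\ge\max(f_1,f_2)+\max(f_1,f_3)+|f_2-f_3|1_A$$
gives
$$\int_A|f_2-f_3|\le2c(x-1)\le0.2(x-1).\tag{8}$$

One of $\Sigma_3^{-1}\Sigma_2$ and $\Sigma_2^{-1}\Sigma_3$ has an eigenvalue $\lambda\ge z^2$. The rest of the argument is symmetric, so suppose it is the first. In coordinates where $f_2$ is standard and $\Sigma_3$ is diagonal,
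$$\ell:=\log(f_2/f_3)=\tfrac12(\lambda-1)(x_1-a)^2+\text{a function of the other coordinates}.$$
Given the other coordinates, the set $\{|\ell|\le t\}$ has length at most $4\sqrt{t/(\lambda-1)}$. A centered interval has the greatest normal probability among sets of a given length. Thus, under $f_2$, $|\ell|$ is stochastically at least $(\lambda-1)Z^2/4$, with $Z$ standard normal.

Now $|f_2-f_3|\ge|\ell|\min(f_2,f_3)$ and $P(|Z|\le1.4)<0.84$. Consequently
$$\int_A|f_2-f_3|\ge\frac{\lambda-1}{4}E(Z^2;|Z|\le1.4)>0.1(z^2-1)>0.2(x-1),$$
since the expectation exceeds $0.41$. This contradicts (8). ∎

### Proof of Theorem 4.1

*Step 1: The initial estimate.* Say that $\theta$ is *$C$-close* to $\theta'$ if (2) holds after $\theta'$ is transformed to $(0,I)$. This relation is transitive up to a change of constant.

Suppose (2) holds, and put $a=1/(2C)$. In an eigenbasis of $\Sigma$,
$$\int(f_\theta/f_{\theta'})^{1+a}dP_{\theta'}=\prod_i\lambda_i^{-a/2}(1+a-a\lambda_i)^{-1/2}\exp\frac{a(1+a)\mu_i^2}{2(1+a-a\lambda_i)} .$$
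The logarithm of the $i$th factor is $O_C((\lambda_i-1)^2+\mu_i^2)$, so the product is bounded independently of $p$. Recall Gaussian hypercontractivity: $\|q\|_r\le(r-1)^{t/2}\|q\|_2$ for $r\ge2$ and polynomials of degree at most $t$. Together with Hölder's inequality, these bounds give
$$P_\theta(A)\le C_1P_{\theta'}(A)^{a/(1+a)},\qquad \int q^2dP_\theta\le C_1^{t+1}\int q^2dP_{\theta'},\tag{9}$$
where $C_1\ge1$ depends only on $C$.

With high probability at least half the points are uncontaminated, so (IK) applies. By (A4), the true $\theta$ is close to a list element $\theta_*$. Select an element $\theta_i$ with this property: for every list element $\theta_l$ whose affinity with $\theta_i$ is at most $h_0$, more than half the data lie in $\{f_{\theta_i}>f_{\theta_l}\}$.

For $\theta_i=\theta_*$, these sets have $P_{\theta_*}$-probability at least $1-h_0$. Choose $h_0=h_0(\varepsilon)$ small. By (9), the inequality $1-\varepsilon>1/2$, and uniform convergence over quadrics, $\theta_*$ qualifies with high probability.

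Two qualifying elements have affinity above $h_0$, since disjoint sets cannot both contain a majority. Thus $\theta$ is close to the selected element. After the transformation, (2) and (9) hold with $\theta'=(0,I)$ and new constants $C,C_1$ depending only on $\varepsilon$. Condition on this event.

*Step 2: The problem in fixed dimension.* Let $\mathcal T_D$ be the compact set of parameters in dimension $D$ that satisfy (3). We claim that there are $\eta\in(0,1)$ and a finite family $\mathcal F$ of trigonometric polynomials, with values in $[0,1]$, such that for every measure $\bar\nu$ of mass at most one,
$$r\Big\{\theta\in\mathcal T_D:\ (1-\varepsilon)\int\psi\,dP_\theta\le\int\psi\,d\bar\nu+\eta\ \text{ for all }\psi\in\mathcal F\Big\}\le B_D+\frac\delta2 .\tag{10}$$

The tuples of $D(D+1)/2$ elements of $\mathcal T_D$ with radius at least $B_D+\delta/2$ form a compact set. Each has $w>W$, by Lemma 2.2. Restrict its optimal partition to a large cube, extend periodically, and take Fejér means of the indicators. This gives trigonometric polynomials $\psi_i\ge0$ with $\sum\psi_i=1$ and
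$$(1-\varepsilon)\sum_i\int\psi_i\,dP_{\theta_i}>1 .$$
The inequality persists, with a positive margin, in a neighborhood of the tuple. A finite subcover provides $\mathcal F$ and $\eta$ for which no such tuple lies in the set in (10). Now (A1) proves (10).

For $D=d+4$, step 2(d) of the algorithm is carried out as follows. Round each $\int\psi\,d\bar\nu$ to the nearest multiple $y_\psi$ of $\eta/4$. Consider the $\theta\in\mathcal T_D$ such that
$$(1-\varepsilon)\int\psi\,dP_{(I_d\oplus Q)\theta}\le y_\psi+\tfrac34\eta\qquad(\psi\in\mathcal F,\ Q\in O(4)).\tag{11}$$
This set is contained in the one in (10), and it is invariant under $O(4)$. By (A1), averaging a center over $O(4)$ gives a center of the form $V'\oplus aI_4$. There are only finitely many possible vectors $(y_\psi)$. These centers can therefore be stored in a table that does not depend on $p$ or $n$.

*Step 3: The constants.* Choose $T=2^s$ with $(\kappa^2+\delta)(e^{4C^2/\sqrt T}-1)\le\delta/2$. Given $d_j$, take $\mathcal F$ and $\eta$ from Step 2 with $D=d_j+4$. Let $R$ bound the norms of all frequencies in $\mathcal F$, and let $K$ bound the sum of the absolute coefficients of each member. Put $\alpha=\eta/(6K+2)$. Choose an even $t=t_j$ so large that
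$$M_j:=2C_1^{t+1}/\alpha\qquad\text{satisfies}\qquad 2\sqrt{M_j}\,(\sqrt2R)^t/\sqrt{t!}\le\alpha .$$
Finally, put $\beta_j=\alpha/3$ and $d_{j+1}=d_j+\lceil tM_j/\beta_j^2\rceil$.

If $p<d_T+4$, use the table construction of Step 2 with $D=p$, with no rotations $Q$, and with $\bar\nu$ the empirical measure. The theorem then follows from (10) and the law of large numbers. Assume from now on that $p\ge d_T+4$.

*Step 4: Filtering.* Let $n$ now denote the size of the second half of the sample. Let $P_n^{\rm in}$ give mass $1/n$ to each of its uncontaminated points. Let $h(x)$ be the vector of orthonormal Hermite polynomials of degree at most $t$.

If $n$ exceeds a sufficiently large power of $p$, then with probability at least $0.99$, at all $T$ levels,
$$\int hh^TdP_n^{\rm in}\le2C_1^{t+1}I,\qquad
\sup_{\|\xi\|\le R}\Big|\int e^{i\xi^Tx}\,d\big(P_n^{\rm in}-(1-\varepsilon)P_\theta\big)\Big|\le\alpha.\tag{12}$$
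The first bound follows from (9) and Chebyshev's inequality in the Frobenius norm. For the second, symmetrization and contraction bound the expected supremum by $O((1+R\sqrt p)/\sqrt n)$.

Start with weights $a_i=1/n$. As long as $\sum a_ih(x_i)h(x_i)^T$ has an eigenvalue above $M_j$, take a corresponding unit eigenvector $e$ and put $s_i=(e^Th(x_i))^2$. Multiply each positive weight by $1-s_i/\max_{a_l>0}s_l$.

Each round sets at least one weight to zero, so there are at most $n$ rounds. By (12), at most a fraction $\alpha$ of the mass removed in a round belongs to uncontaminated points. The resulting measure $\nu$ thus has the property in step 2(a), and
$$\int\psi\,dP_n^{\rm in}\le\int\psi\,d\nu+\alpha\qquad(0\le\psi\le1).\tag{13}$$

*Step 5: Directions outside $U_{j+1}$ look normal.* For $q$ of degree at most $t$ we have $|\int q\,d\nu|\le(M_jE_0q^2)^{1/2}$. Hence $E_0g^2\le M_j$, and the Hermite expansion gives $E_0\|\nabla g\|^2\le tM_j$. So $U_{j+1}$ can be chosen as in step 2(c).

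Let $\Pi$ be any plane orthogonal to $U_{j+1}$. Let $E_\Pi$ integrate out its coordinates against the standard normal law. The Gaussian Poincaré inequality in these coordinates gives $E_0(g-E_\Pi g)^2\le2\beta_j^2$. Since $E_\Pi$ is self-adjoint and does not raise degrees,
$$\Big|\int(q-E_\Pi q)\,d\nu\Big|\le\sqrt2\,\beta_j(E_0|q|^2)^{1/2}.$$

For $\|\xi\|\le R$, let $q$ be the Taylor polynomial of $e^{i\xi^Tx}$ of degree $t-1$. The remainder is bounded in modulus by the polynomial $b(x)=(\xi^Tx)^t/t!$, and
$$(E_0b^2)^{1/2}\le(\sqrt2R)^t/\sqrt{t!}.$$
By the choice of $t$, we have $\int(b+E_\Pi b)\,d\nu\le\alpha$ and $E_0|q|^2\le4$. Therefore
$$\Big|\int\big(e^{i\xi^Tx}-E_\Pi e^{i\xi^Tx}\big)d\nu\Big|\le2\alpha.\tag{14}$$

Let $\theta_\Pi$ be the law of $(X_{U_j},X_\Pi,Z)$, where $X\sim P_\theta$ and $Z\sim N_2(0,I)$ is independent of $X$. It belongs to $\mathcal T_{d_j+4}$. Composing a member of $\mathcal F$ with $I\oplus Q$ preserves its coefficients and the norms of its frequencies. Thus (12)–(14), together with the $O(4)$-invariance of $\bar\nu$, give
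$$(1-\varepsilon)\int\psi\,dP_{(I\oplus Q)\theta_\Pi}\le\int\psi\,d\bar\nu+(3K+1)\alpha=\int\psi\,d\bar\nu+\eta/2 .$$
Hence $\theta_\Pi$ satisfies (11) for every such $\Pi$.

*Step 6: Combining the levels.* Let $P_j$ be the orthogonal projection on $U_{j+1}\cap U_j^\perp$, and put
$$\Sigma^{(j)}=P_j+(I-P_j)\Sigma(I-P_j).$$
Given two vectors, choose $\Pi$ to contain their components in $U_{j+1}^\perp$. Map the span of their $P_j$-components isometrically into the two coordinates of $Z$. On these two vectors, the quadratic forms of $\Sigma^{(j)}$ and $V_j$ then agree with those of the covariance of $\theta_\Pi$ and of $V'\oplus aI_4$, respectively. By (10) and Lemma 2.2,
$$\gamma(V_j,\Sigma^{(j)})\le B_{d_j+4}+\delta/2\le B_p+\delta/2 .$$

Both $\Sigma$ and $\Sigma^{(j)}$ are at least $C^{-1}I$, and $\|\Sigma-\Sigma^{(j)}\|\le2\|P_j(\Sigma-I)\|_F$. Hence
$$\log\gamma(\Sigma^{(j)},\Sigma)\le4C\|P_j(\Sigma-I)\|_F .$$
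The $P_j$ have mutually orthogonal ranges, so (2) gives $\sum_j\|P_j(\Sigma-I)\|_F^2\le C^2$. By (A2) and the Cauchy–Schwarz inequality,
$$\log\gamma(\hat V,\Sigma)\le\frac1T\sum_j\log\gamma(V_j,\Sigma)\le\log(B_p+\delta/2)+\frac{4C^2}{\sqrt T}\le\log(B_p+\delta).$$

For $c$ large, the failure probabilities sum to less than $0.1$. Apart from (IK) and the tables, the algorithm evaluates explicit functions at the data and performs polynomially many operations on matrices of order at most $(p+1)^{\max t_j}$. Its running time is therefore polynomial. ∎
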